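\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{property}{Property}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{^{\top}}
\newcommand{\Tp}{\mathcal{T}_p}
\newcommand{\Ta}{\tilde{\mathcal{T}}_p}
\newcommand{\DC}[1]{\textbf{DC}$_{#1}$}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{A Direct Lyapunov Proof of Distributed Prescribed-Time Convex
Optimization for Networked Euler-Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zuo, Li and Zhu on
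distributed prescribed-time convex optimization (DPTCO) for uncertain
networked Euler-Lagrange systems. The controller is unchanged, and every
choice of gains allowed by their design criteria is covered. After the
tracking errors are normalized, one dissipation inequality for the whole
network yields convergence at the prescribed time, rest at the optimum
afterwards, and boundedness of the states, parameter estimates and control
inputs. No small-gain criterion, input-to-state gain or modal decomposition
of the dynamics is needed. The proof works under weaker conditions, in which
the tracking gains are linear in the optimizer gain and the leakage is any
positive constant. The original boundedness claim also includes the time
derivative of the parameter estimate. We prove this claim under a gain margin
that the original criteria imply whenever the optimizer gain is at least
$1/16$. Finally, an exact rotating solution shows that the original criteria
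alone do not make this derivative bounded.
\end{abstract}

\section{Introduction}

In distributed convex optimization for networked Euler-Lagrange systems
(NELSs), a group of robots must agree on the minimizer of a sum of private
objective functions. For single integrators, \citet{kia} solve this problem
with a proportional-integral algorithm and prove exponential convergence.
In \citet{zhang} and \citet{zou}, an optimizer generates references which
Euler-Lagrange agents then track, so the closed loop is a cascade. In
\citet{qin}, gradients are measured only at the actual positions of the
robots. The tracking error then feeds back into the optimizer, and the
cascade structure is lost.

\citet{zuo} combine measured gradients with the unbounded time-varying gains
of \citet{song}. Their main result, Theorem~5.1, states that an adaptive
controller satisfying four design criteria solves the distributed
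prescribed-time convex optimization (DPTCO) problem. The proof has three
layers. Two input-to-state stable (ISS) Lyapunov functions are constructed,
one of them in modal coordinates. A prescribed-time small-gain criterion
combines them. A mapping lemma, which uses a further Lyapunov function for
the parameter estimate, then returns to the physical signals. According to
its abstract, the journal version \citep{zuo26} keeps the small-gain route;
our statement numbers refer to the 2024 preprint. General interconnections of
prescribed-time ISS systems are studied in \citet{kkt}.

In this paper, we prove the theorem by differentiating one function along the
closed loop. There are three contributions.

First, the three layers are replaced by a single inequality
(Lemma~\ref{lem:diss}). Two choices make it short. Strong convexity is applied
at the measured position rather than at the reference, so the gradient error
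is never split. The tracking energy of each robot is normalized by its gain
and its inertia bound, so the coupling terms contain no tracking gains and are
absorbed in one step. The ingredients of the Lyapunov function are known. Its
optimizer part is a coordinate-free variant of the function in
\citet[proof of Theorem~6]{kia}, and its mechanical part is that of
\citet{slotine}. The leakage is handled as in \citet{ioannou}, and the scaling
by powers of the gain is taken from \citet{zuo}, whose small-gain criterion
also rests on a weighted sum. No stability result from these works is used.

Second, the design criteria are replaced by explicit inequalities which they
imply (Lemma~\ref{lem:gain}). The two tracking gains may be chosen linear in
the optimizer gain $c$, whereas the original criteria force them to grow at
least like $c^2$ and $c^4$.

Third, we correct one boundedness claim. Besides the signals covered by
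Theorem~\ref{thm:main} below, \citet[Lemma~4.1]{zuo} count the update rate
$\dot{\hat\theta}$ of the parameter estimate among the internal signals.
Under their criteria alone, this signal can be unbounded
(Proposition~\ref{prop:example}). It is bounded if, in addition, $c\ge1/16$
(Proposition~\ref{prop:rate}). Every other conclusion of their theorem is
proved without an extra condition on the gains, and independently of these
two propositions.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:alg} recalls the
algorithm and introduces our coordinates. Section~\ref{sec:err} states the
dissipation inequality, from which Section~\ref{sec:main} deduces the theorem.
Section~\ref{sec:ex} contains the counterexample and Section~\ref{sec:con}
concludes. The remaining proofs are in the appendices.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}

Fix an initial time $t_0$ and a horizon $T>0$, and let $\Tp=[t_0,t_0+T)$ and
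$\Ta=[t_0+T,\infty)$. A superscript $i\in\mathcal V=\{1,\dots,N\}$ refers to
agent $i$, and the same symbol without it denotes the stacked vector. Norms
are Euclidean. Along a given solution, $a=O(b)$ means that $\|a\|\le Kb$ on
$\Tp$ for some constant $K$.

The agents communicate over an undirected graph $\mathcal G$ with weights
$a_{ij}$ and Laplacian $\mathcal L$. When $\mathcal G$ is connected,
$\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and
the range of $L=\mathcal L\otimes I_n$ is
$\mathcal R=\{\psi:\sum_i\psi^i=0\}$. Let $L^+$ be the pseudoinverse of $L$.
For $\psi\in\mathcal R$ and $u\in\mathbb R^{nN}$, we have $LL^+\psi=\psi$ and
\begin{equation}\label{eq:L}
\frac{\|\psi\|^2}{\lambda_N}\le\psi\T L^+\psi\le\frac{\|\psi\|^2}{\lambda_2},
\qquad (u\T\psi)^2\le\frac{u\T Lu}{\lambda_2}\,\|\psi\|^2,
\qquad \|Lu\|^2\le\lambda_N\,u\T Lu .
\end{equation}

\subsection{Problem Formulation}

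Agent $i$ has position $q^i\in\mathbb R^n$, input $\tau^i$ and dynamics
\begin{equation}\label{eq:EL}
M^i(q^i)\ddot q^i+C^i(q^i,\dot q^i)\dot q^i=\tau^i,\qquad y^i=q^i .
\end{equation}
As usual, $M^i$ is symmetric and continuously differentiable, while $C^i$ and
the regressor $\Omega^i$ below are continuous. The hypotheses are those of
\citet{zuo}.

\begin{property}\label{p:skew}
The matrix $\dot M^i-2C^i$ is skew-symmetric.
\end{property}

\begin{property}\label{p:reg}
There are an unknown vector $\theta^i\in\mathbb R^p$ and a constant
$\rho^i>0$ such that, for all $a_1,a_2\in\mathbb R^n$ and with
$a=(\dot q^i,a_1,a_2)$,
\[
M^ia_1+C^ia_2=\Omega^i(q^i,\dot q^i,a_1,a_2)\theta^i,\qquad
\|\Omega^i(q^i,\dot q^i,a_1,a_2)\|\le\rho^i(\|a\|+\|a\|^2).
\]
\end{property}

\begin{property}\label{p:M}
There are constants $m^i\ge\underline m^i>0$ with
$\underline m^iI_n\le M^i(q^i)\le m^iI_n$ for all $q^i$.
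\end{property}

\begin{ass}\label{a:graph}
$\mathcal G$ is connected.
\end{ass}

\begin{ass}\label{a:cost}
Each objective $f^i:\mathbb R^n\to\mathbb R$ is differentiable, and there are
$\rho_c,\varrho_c>0$ such that, for all $a,b\in\mathbb R^n$,
\[
(\nabla f^i(a)-\nabla f^i(b))\T(a-b)\ge\rho_c\|a-b\|^2,\qquad
\|\nabla f^i(a)-\nabla f^i(b)\|\le\varrho_c\|a-b\|.
\]
\end{ass}

By strong convexity, $\sum_if^i$ has a unique minimizer $z^*$, so solvability
need not be assumed separately. Write $F(y)=\sum_if^i(y^i)$,
$y^*=1_N\otimes z^*$ and $v^*=-\nabla F(y^*)$. The optimality of $z^*$ means
that $v^*\in\mathcal R$. The DPTCO problem is to achieve
\begin{equation}\label{eq:goal}
\lim_{t\to t_0+T}y(t)=y^*,\qquad y(t)=y^*\quad\text{for } t\in\Ta,
\end{equation}
with $y$, $\dot q$ and $\tau$ bounded on $[t_0,\infty)$.

\subsection{Prescribed-time Analysis}

The time-varying gain is a continuously differentiable function
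$\mu:\Tp\to(0,\infty)$ such that, for some constant $\tilde b>0$,
\begin{equation}\label{eq:mu}
\lim_{t\to t_0+T}\mu(t)=\infty,\qquad 0\le\nu:=\dot\mu/\mu^2\le\tilde b .
\end{equation}
Every function of class $\mathcal K_T$ in \citet[Definition~2.1]{zuo} has these
properties; it is positive because
$0<\dot\mu(t_0)\le\tilde b\mu(t_0)^2$ there. Throughout, a prime denotes the
operator $\mu^{-1}\,\mathrm d/\mathrm dt$. This is the derivative in the
stretched time $s=\int_{t_0}^t\mu$, a standard device in prescribed-time
control \citep[see][]{kkt}. Note that $(\mu^k)'=k\nu\mu^k$.

\section{DPTCO Algorithm and Coordinate Transformations}\label{sec:alg}

The algorithm of \citet{zuo} has positive parameters $c$, $\iota$, $k_1^i$,
$k_2^i$ and $\sigma^i$. On $\Tp$, it reads
\begin{align}
\dot\varpi&=-c\mu(\nabla F(y)+Ly+v),\qquad \dot v=c\mu Ly,\qquad
\textstyle\sum_iv^i(t_0)=0,\label{eq:aux}\\
\tau^i&=-k_2^i\mu(\dot q^i+z_2^i)-\Omega^i\hat\theta^i,\label{eq:tau}\\
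\dot{\hat\theta}^i&=2\mu^{2\iota-2}(\Omega^i)\T(\dot q^i+z_2^i)
-\sigma^i\mu\hat\theta^i,\label{eq:adapt}
\end{align}
where $(Ly)^i=\sum_ja_{ij}(y^i-y^j)$,
$\Omega^i=\Omega^i(q^i,\dot q^i,z_1^i,z_2^i)$, and
\[
z_1^i=\mu\big((\iota-1)\nu+k_1^i\big)\dot q^i
+\iota k_1^i\nu\mu^2(y^i-\varpi^i),\qquad
z_2^i=k_1^i\mu(y^i-\varpi^i).
\]
On $\Ta$, one sets $\dot\varpi=\dot v=0$ and $\tau=0$, and $\hat\theta$ is
discarded. A solution is required to have $(q,\dot q,\varpi,v)$ continuous at
$t_0+T$.

\begin{remark}
The initialization in \eqref{eq:aux} is that of
\citet[Proposition~3.1]{zuo}, and it cannot be dropped. If
$\sum_iv^i(t_0)=Na\ne0$, then the substitution $v^i\mapsto v^i-a$ gives the
correctly initialized algorithm for the objectives $f^i(z)+a\T z$, whose sum
has a different minimizer.
\end{remark}

On $\Tp$, let $\tilde\theta=\theta-\hat\theta$ and define $e=(\xi,\psi,x,r)$ by
\begin{equation}\label{eq:coord}
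\xi=\mu^\iota(\varpi-y^*),\quad \psi=\mu^\iota(v-v^*),\quad
x=\mu^\iota(y-\varpi),\quad r^i=x^i+\mu^{\iota-1}\dot q^i/k_1^i .
\end{equation}
For each $t$, this change of variables is invertible. Since $v(t_0)$, $\dot v$
and $v^*$ lie in $\mathcal R$, so does $\psi$. We also write
\begin{gather*}
u=\xi+x=\mu^\iota(y-y^*),\qquad g=\mu^\iota(\nabla F(y)-\nabla F(y^*)),\\
d=c(g+Lu+\psi),\qquad h=(\|x\|^2+\|r\|^2)^{1/2},\qquad
Y^i=\mu^{\iota-2}\Omega^i/k_1^i .
\end{gather*}
The physical signals are recovered from
\begin{equation}\label{eq:back}
\begin{gathered}
\dot\varpi=-\mu^{1-\iota}d,\quad \dot v=c\mu^{1-\iota}Lu,\quad
\dot q^i=k_1^i\mu^{1-\iota}(r^i-x^i),\quad z_2^i=k_1^i\mu^{1-\iota}x^i,\\
z_1^i=k_1^i\mu^{2-\iota}w^i,\qquad
\tau^i=-k_1^i\mu^{2-\iota}(k_2^ir^i+Y^i\hat\theta^i),
\end{gathered}
\end{equation}
where $w^i=k_1^i(r^i-x^i)+\nu((\iota-1)r^i+x^i)$.

\section{Interconnected Error System and Dissipation Inequality}\label{sec:err}

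\subsection{Interconnected Error System}

In the coordinates \eqref{eq:coord}, the closed loop on $\Tp$ is equivalent to
\begin{align}
\xi'&=\iota\nu\xi-d,\qquad \psi'=\iota\nu\psi+cLu,\label{eq:opt}\\
(x^i)'&=\iota\nu x^i+k_1^i(r^i-x^i)+d^i,\label{eq:x}\\
M^i(r^i)'+\mu^{-1}C^ir^i&=-k_2^ir^i+Y^i\tilde\theta^i+M^id^i,\label{eq:r}\\
(\hat\theta^i)'&=2(k_1^i)^2(Y^i)\T r^i-\sigma^i\hat\theta^i .\label{eq:th}
\end{align}
Only \eqref{eq:r} needs an explanation. By the definitions of $z_1^i$ and
$z_2^i$,
\[
k_1^ir^i=\mu^{\iota-1}(\dot q^i+z_2^i),\qquad
k_1^i\dot r^i=\mu^{\iota-1}(\ddot q^i+z_1^i)+k_1^i\mu d^i .
\]
Hence \eqref{eq:EL} and Property~\ref{p:reg} give
$k_1^i(M^i\dot r^i+C^ir^i)=\mu^{\iota-1}(\tau^i+\Omega^i\theta^i)
+k_1^i\mu M^id^i$. Substituting \eqref{eq:tau} and dividing by $k_1^i\mu$
yields \eqref{eq:r}.

\subsection{Dissipation Inequality}

Define the constants
\begin{equation}\label{eq:const}
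\delta=\max\Big\{\frac4{\lambda_2},\frac{4\varrho_c^2+1}{\rho_c}\Big\},\quad
\bar\delta=\frac\delta2\max\{1,\lambda_2^{-1}\}+\frac12,\quad
\ell=\max\{1,\lambda_N\},\quad \kappa=16c\delta\ell .
\end{equation}
The first two are those of \citet{zuo}. Since $\rho_c\le\varrho_c$ and
$4\varrho_c^2+1\ge4\varrho_c$, we have $\delta\ge4$ and $\bar\delta\ge5/2$.
Let $A$ be the block diagonal matrix with blocks $A^i=M^i/m^i$, so that
$0<A\le I$, and put
\begin{equation}\label{eq:Q}
Q=\frac\delta2\big(\|\xi\|^2+\psi\T L^+\psi+\|x\|^2+r\T Ar\big)
+\|\xi+\psi\|^2 .
\end{equation}
By \eqref{eq:L} and Property~\ref{p:M}, there is a constant $a_0>0$ such that
\begin{equation}\label{eq:Qbound}
a_0\|e\|^2\le Q\le(\bar\delta+\tfrac32)\|e\|^2
\le\tfrac65(\bar\delta+1)\|e\|^2 .
\end{equation}
The feedback and the regressor enter $Q'$ through
\[
S=\sum_i\Big(k_1^i(x^i)\T(x^i-r^i)+\frac{k_2^i}{m^i}\|r^i\|^2\Big),\qquad
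\Phi(\vartheta)=\sum_i\frac1{m^i}(r^i)\T Y^i\vartheta^i .
\]
The next lemma is proved in Appendix~\ref{app:diss}.

\begin{lemma}\label{lem:diss}
Let Properties~\ref{p:skew}--\ref{p:M} and
Assumptions~\ref{a:graph}--\ref{a:cost} hold. If $\iota>2$ and
$c\ge4\iota\tilde b(\bar\delta+1)$, then
\begin{equation}\label{eq:diss}
Q'\le-\tilde bQ+\delta\Big(\frac\kappa2h^2-S+\Phi(\tilde\theta)\Big).
\end{equation}
\end{lemma}

\section{DPTCO Implementation}\label{sec:main}

\subsection{Design Criteria}

Lemma~\ref{lem:diss} suggests the conditions
\begin{equation}\label{eq:G}
\iota>2,\qquad c\ge4\iota\tilde b(\bar\delta+1),\qquad k_1^i\ge\kappa,\qquad
k_2^i\ge m^ik_1^i,\qquad \sigma^i>0\qquad(i\in\mathcal V).
\end{equation}
For comparison, the criteria of \citet{zuo}, with their auxiliary parameters
$k_1^{i,*}$ and $k_2^{i,*}$ eliminated, are the following, for all
$i\in\mathcal V$.
\begin{itemize}
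\item[] \DC1: $\iota>2$.
\item[] \DC2: $c=2\bar\delta c^*+4\iota\tilde b(\bar\delta+1)$ for some $c^*>0$.
\item[] \DC3: $\sigma^i>\max\{\tilde b,G\}$.
\item[] \DC4: $k_1^i>\frac12(G+c_s)+\iota\tilde b+1$ and
$k_2^i>\frac12\big(Gm^i+(k_1^im^i)^2+1\big)$.
\end{itemize}
Here $G=c_\Delta c_s/(c^*\underline\delta)$, $\underline\delta=\delta/(2\ell)$,
$c_s=4c^2(2\lambda_N+\varrho_c+1)^2$, and
\[
c_\Delta=c\Big(2\delta^2+\frac{\varrho_c^2(\delta+1)}{2\rho_c}
+\frac{\lambda_N^2\delta}{2\lambda_2}+2\varrho_c^2\Big).
\]
The following comparison is verified in Appendix~\ref{app:gain}.

\begin{lemma}\label{lem:gain}
\DC1--\DC4 imply \eqref{eq:G}. They also imply
$k_2^i\ge m^i(k_1^i+\kappa^2/4)$ for all $i\in\mathcal V$.
\end{lemma}

\subsection{Prescribed-Time Stability of the Closed Loop}

\begin{theorem}\label{thm:main}
Consider the NELSs \eqref{eq:EL} with the algorithm of Section~\ref{sec:alg},
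under Properties~\ref{p:skew}--\ref{p:M} and
Assumptions~\ref{a:graph}--\ref{a:cost}. Let the parameters satisfy
\DC1--\DC4 or, more generally, \eqref{eq:G}. Then every maximal solution is
defined on $[t_0,\infty)$ and achieves \eqref{eq:goal}. More precisely:
\begin{enumerate}
\item[(i)] The error $E=(\varpi-y^*,v-v^*,y-\varpi,\dot q)$ vanishes on $\Ta$.
On $\Tp$, with $K$ independent of the initial state,
\[
\|E(t)\|\le K\mu(t)^{1-\iota}
\big(\|E(t_0)\|+\|\tilde\theta(t_0)\|+\|\theta\|\big).
\]
\item[(ii)] On $\Tp$, the signals $e$ and $\hat\theta$ are bounded, and
\[
y-y^*,\ \varpi-y^*,\ v-v^*=O(\mu^{-\iota}),\quad
\dot q,\ \dot\varpi,\ \dot v,\ z_2=O(\mu^{1-\iota}),\quad
z_1,\ \Omega^i,\ \tau,\ \ddot q=O(\mu^{2-\iota}).
\]
\end{enumerate}
In particular, $y,\dot q,\ddot q,\varpi,\dot\varpi,v,\dot v$ and $\tau$ are
continuous and bounded on $[t_0,\infty)$.
\end{theorem}

\begin{proof}
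By Lemma~\ref{lem:gain}, we may assume \eqref{eq:G}. Then
\[
S\ge\sum_ik_1^i\big(\|x^i\|^2-(x^i)\T r^i+\|r^i\|^2\big)\ge\frac\kappa2h^2,
\]
so Lemma~\ref{lem:diss} gives $Q'\le-\tilde bQ+\delta\Phi(\tilde\theta)$. Let
\begin{equation}\label{eq:V}
V=Q+\sum_i\gamma^i\|\tilde\theta^i\|^2,\qquad
\gamma^i=\frac{\delta}{4m^i(k_1^i)^2}.
\end{equation}
By \eqref{eq:th}, the sum in \eqref{eq:V} contributes
$-\delta\Phi(\tilde\theta)+2\sum_i\gamma^i\sigma^i(\tilde\theta^i)\T\hat\theta^i$
to $V'$. Since $\theta^i=\tilde\theta^i+\hat\theta^i$, we have
$2(\tilde\theta^i)\T\hat\theta^i\le\|\theta^i\|^2-\|\tilde\theta^i\|^2$.
Therefore
\[
V'\le-\alpha V+B,\qquad \alpha=\min\{\tilde b,\sigma^1,\dots,\sigma^N\},\qquad
B=\sum_i\gamma^i\sigma^i\|\theta^i\|^2,
\]
and so $V\le\max\{V(t_0),B/\alpha\}$. By \eqref{eq:Qbound}, there is a constant
$K_0$, independent of the initial state, such that
\begin{equation}\label{eq:bound}
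\|e(t)\|+\|\tilde\theta(t)\|\le
K_0\big(\|e(t_0)\|+\|\tilde\theta(t_0)\|+\|\theta\|\big)
\end{equation}
as long as the solution exists in $\Tp$. The closed-loop vector field is
continuous for $t\in\Tp$ and \eqref{eq:bound} excludes escape, so the solution
exists on all of $\Tp$.

Since $\mu\ge\mu(t_0)>0$, the estimate in (i) follows from \eqref{eq:bound},
\eqref{eq:coord} and \eqref{eq:back}. Next,
$(\dot q^i,z_1^i,z_2^i)=O(\mu^{2-\iota}h)$, and $\mu^{2-\iota}h$ is bounded.
Property~\ref{p:reg} therefore gives
\begin{equation}\label{eq:Y}
Y^i=O(h),
\end{equation}
and likewise
$C^i\dot q^i=\Omega^i(q^i,\dot q^i,0,\dot q^i)\theta^i=O(\mu^{1-\iota})$.
Also, $d$ is bounded because $\|g\|\le\varrho_c\|u\|$. All rates in (ii) can
now be read off from \eqref{eq:coord}, \eqref{eq:back} and \eqref{eq:EL}.

Since $\iota>2$, it follows that $E\to0$ and $\tau\to0$ as $t\to t_0+T$. On
$\Ta$, the states $\varpi$ and $v$ are frozen and $\tau=0$, so the solution
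can be continued at rest. This is the only continuation. Indeed, by
Property~\ref{p:skew}, the kinetic energy $\frac12(\dot q^i)\T M^i\dot q^i$ is
constant when $\tau^i=0$, and it is zero at $t_0+T$. Thus $E=0$ on $\Ta$.
\end{proof}

\subsection{Boundedness of the Update Rate}

The bound \eqref{eq:bound} gives only $\dot{\hat\theta}=O(\mu)$. To improve it,
we use Lemma~\ref{lem:diss} again, with $\hat\theta$ in place of
$\tilde\theta$ in \eqref{eq:V}. This removes the constant $B$. The details are
in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, suppose also that
\begin{equation}\label{eq:margin}
\sigma^i>\tilde b,\qquad k_2^i\ge m^i(k_1^i+\kappa)\qquad(i\in\mathcal V).
\end{equation}
Then $\mu\hat\theta$ and $\dot{\hat\theta}$ are bounded on $\Tp$. Under
\DC1--\DC4, condition \eqref{eq:margin} holds whenever $\kappa\ge4$, and in
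particular whenever $c\ge1/16$.
\end{proposition}

\section{An Example with Unbounded Update Rate}\label{sec:ex}

Adaptive loops can have bounded oscillatory solutions; see, for instance,
\citet{praly}. An oscillation that persists in the stretched time $s$ becomes
arbitrarily fast in the time $t$. We construct such a solution exactly.

\begin{proposition}\label{prop:example}
There is a closed loop satisfying Properties~\ref{p:skew}--\ref{p:M},
Assumptions~\ref{a:graph}--\ref{a:cost} and \DC1--\DC4, with
$\mu\in\mathcal K_T$, that has a solution with
$\|\dot{\hat\theta}(t)\|\to\infty$ as $t\to t_0+T$.
\end{proposition}

\begin{proof}
Take two identical agents in $\mathbb R^2=\mathbb C$, with $a_{12}=\frac12$,
$f^i(z)=\frac12|z|^2$, $M^i=\frac12I_2$, $m^i=\frac12$ and $C^i=0$. Then
$\lambda_2=\lambda_N=\rho_c=\varrho_c=1$, $\delta=5$ and $\bar\delta=3$. For
$\epsilon>0$, parametrize the symmetric $2\times2$ matrices by
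\[
\Omega^i(q^i,\dot q^i,a_1,a_2)\vartheta
=\epsilon\vartheta_0a_1+\vartheta_1\overline{a_1},\qquad
\vartheta=(\vartheta_0,\vartheta_1)\in\mathbb R\times\mathbb C=\mathbb R^3 .
\]
Property~\ref{p:reg} holds with $\theta^i=(1/(2\epsilon),0)$.

Let $\mu=1/(\beta(t_0+T-t))$, so that $\nu=\tilde b=\beta$. Choose $\iota=3$,
$c^*=\beta$, $c=54\beta$, $\sigma^i=2\beta$, $k_1^i=2$ and $k_2^i=k_2$. Both
$G$ and $c_s$ are fixed multiples of $\beta^2$. Fix $\beta>0$ so small that
$G<2\beta$ and $\frac12(G+c_s)+3\beta<1$. Then, for every $\epsilon$, the
criteria \DC1--\DC4 hold provided that
\begin{equation}\label{eq:k2}
k_2>1+G/4 .
\end{equation}

Consider solutions on which the two agents coincide and $v=0$, and drop the
agent index. Then $d=cu$ and $w=2(r-x)+\beta(2r+x)$, and
\eqref{eq:opt}--\eqref{eq:th} reduce to
\begin{gather}
u'=3\beta u+2(r-x),\qquad x'=3\beta x+2(r-x)+cu,\label{eq:ex1}\\
\hat\theta_0'=8\epsilon\re(\overline wr)-2\beta\hat\theta_0,\qquad
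\hat\theta_1'=8wr-2\beta\hat\theta_1,\label{eq:ex2}\\
r'=-2k_2r+cu+w-2(\epsilon\hat\theta_0w+\hat\theta_1\overline w).\label{eq:ex3}
\end{gather}
Let $\jj^2=-1$. For large $\omega>0$, put $\zeta=\jj\omega-3\beta$ and
\[
U=\frac{2\zeta}{\zeta^2+2\zeta+2c},\qquad
X=\frac{2(\zeta+c)}{\zeta^2+2\zeta+2c},\qquad Z=2(1-X)+\beta(2+X).
\]
For any $R>0$, the functions
\[
r=R\exp(\jj\omega s),\quad u=Ur,\quad x=Xr,\quad
\hat\theta_0=\frac{4\epsilon R^2\re Z}{\beta},\quad
\hat\theta_1=\frac{4Zr^2}{\beta+\jj\omega}
\]
have $w=Zr$ and solve \eqref{eq:ex1}--\eqref{eq:ex2}. They solve
\eqref{eq:ex3} if and only if
\begin{equation}\label{eq:alg}
2k_2+8R^2\Gamma=Z+cU-\jj\omega,\qquad
\Gamma=\frac{|Z|^2}{\beta+\jj\omega}+\frac{\epsilon^2Z\re Z}{\beta}.
\end{equation}
This is a real linear system for $(k_2,R^2)$. When $\im\Gamma\ne0$, it has a
unique solution, which depends continuously on $\epsilon$.

Set $\epsilon=0$ in \eqref{eq:alg} and write
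$a=8R^2|Z|^2/(\beta^2+\omega^2)$. Taking imaginary and real parts gives
\[
a=1-\im(Z+cU)/\omega,\qquad 2k_2=\re(Z+cU)-a\beta .
\]
As $\omega\to\infty$, we have $U,X\to0$ and $Z\to2+2\beta$. Hence $a\to1$ and
$k_2\to1+\beta/2>1+G/4$. Fix $\omega$ so large that $Z\ne0$, $R^2>0$ and
\eqref{eq:k2} holds. By continuity, the last two inequalities persist for a
sufficiently small $\epsilon>0$. On the resulting solution, $|\hat\theta_1|$
is a positive constant, and
$|\dot{\hat\theta}_1|=2\omega\mu|\hat\theta_1|\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to this example, so the robots still reach the
optimum with bounded inputs. Only the assertion about $\dot{\hat\theta}$ in
\citet[Lemma~4.1]{zuo} fails. The argument given there treats the first term
on the right of \eqref{eq:adapt} as having a finite limit at $t_0+T$. In the
example, that term is unbounded.
\end{remark}

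\section{Conclusion}\label{sec:con}

We have derived the DPTCO theorem of Zuo, Li and Zhu from one dissipation
inequality, under gain conditions weaker than theirs. The same inequality
bounds the update rate of the parameter estimate when the velocity gain has an
additional margin, and an example shows that some additional condition is
necessary for this signal. The constant $\kappa$ has not been optimized, and
it would be useful to determine the smallest sufficient margin.

\appendix

\section{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

We differentiate \eqref{eq:Q} along \eqref{eq:opt}--\eqref{eq:r}, using
\begin{gather*}
-\xi\T d+c\psi\T L^+Lu=x\T d-cu\T(g+Lu),\qquad
(\xi+\psi)'=\iota\nu(\xi+\psi)-c(g+\psi),\\
\tfrac12\big((r^i)\T M^ir^i\big)'=(r^i)\T\big(M^i(r^i)'+\mu^{-1}C^ir^i\big).
\end{gather*}
The first identity follows from $\xi=u-x$ and $LL^+\psi=\psi$, and the last
from Property~\ref{p:skew}. The terms containing $\nu$ add up to at most
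$2\iota\tilde bQ$. Hence
\begin{equation}\label{eq:Qprime}
Q'\le2\iota\tilde bQ-c(D-J)-\delta S+\delta\Phi(\tilde\theta),
\end{equation}
where the dissipation $D$ of the optimizer and the coupling $J$ are
\[
D=\delta u\T(g+Lu)+2(u+\psi)\T(g+\psi),\qquad
J=\delta(2x+Ar)\T(g+\psi+Lu)+2x\T(g+\psi).
\]

By Assumption~\ref{a:cost} and \eqref{eq:const},
$\delta u\T g\ge(4\varrho_c^2+1)\|u\|^2\ge\|u\|^2+4\|g\|^2$. In particular,
$u\T g\ge0$. By \eqref{eq:L} and $\delta\ge4/\lambda_2$, we have
$2u\T\psi\ge-\frac12\|\psi\|^2-\frac\delta2u\T Lu$. By \eqref{eq:L} and
$\delta\ge4$, we have $\frac\delta2u\T Lu\ge\frac2\ell\|Lu\|^2$. Thus
\begin{align*}
D&\ge\|u\|^2+4\|g\|^2+2\psi\T g+\tfrac32\|\psi\|^2+\tfrac2\ell\|Lu\|^2\\
&\ge\|u\|^2+\tfrac34\|\psi\|^2+\tfrac12\|g+\psi\|^2+\tfrac2\ell\|Lu\|^2,
\end{align*}
where the two right-hand sides differ by $\|g+\psi/2\|^2+\frac52\|g\|^2$.
Since $2\le\delta/2$, $\|A\|\le1$ and $\frac52\|x\|+\|r\|\le3h$, Young's
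inequality gives
\[
J\le3\delta h\big(\|g+\psi\|+\|Lu\|\big)
\le\tfrac12\|g+\psi\|^2+\tfrac2\ell\|Lu\|^2
+\big(\tfrac92+\tfrac98\ell\big)\delta^2h^2 .
\]
We subtract these bounds and use $\ell\ge1$ and
$\|u\|^2=\frac34\|\xi\|^2-3\|x\|^2+\|\xi/2+2x\|^2$ to obtain
\[
D-J\ge\|u\|^2+\tfrac34\|\psi\|^2-6\delta^2\ell h^2
\ge\tfrac34\|e\|^2-(4+6\delta^2\ell)h^2
\ge\tfrac34\|e\|^2-8\delta^2\ell h^2 .
\]
Finally, $8c\delta^2\ell=\delta\kappa/2$, while the hypotheses on $c$ and
$\iota$, together with \eqref{eq:Qbound}, give
\[
\tfrac34c\|e\|^2\ge3\iota\tilde b(\bar\delta+1)\|e\|^2
\ge\tfrac52\iota\tilde bQ\ge(2\iota+1)\tilde bQ .
\]
Substitution in \eqref{eq:Qprime} proves \eqref{eq:diss}. \qed

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

The conditions on $\iota$, $c$ and $\sigma^i$ in \eqref{eq:G} are immediate.
From the definitions, $(2\lambda_N+1)^2\ge8\lambda_N$ and
$\max\{1,\lambda_2^{-1}\}\ge\ell/\lambda_N$, we get
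\[
c_\Delta\ge2c\delta^2,\qquad c_s\ge32c^2\lambda_N,\qquad
\frac{c}{c^*\underline\delta}\ge\frac{2\bar\delta}{\underline\delta}
\ge\frac{2\ell^2}{\lambda_N}.
\]
Multiplying these gives $G\ge128c^2\delta^2\ell^2=\kappa^2/2$. By \DC4 and the
inequality $a^2+1\ge2a$, it follows that $k_1^i>\kappa^2/4+1\ge\kappa$ and
$k_2^i>m^i(\kappa^2/4+k_1^i)$. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Let $V_0=Q+\sum_i\gamma^i\|\hat\theta^i\|^2$. By \eqref{eq:th}, the sum
contributes $\delta\Phi(\hat\theta)-2\sum_i\gamma^i\sigma^i\|\hat\theta^i\|^2$
to $V_0'$. Since $\sigma^i>\tilde b$ and
$\Phi(\tilde\theta)+\Phi(\hat\theta)=\Phi(\theta)$, Lemma~\ref{lem:diss} gives
\begin{equation}\label{eq:V0}
V_0'\le-\tilde bV_0+\delta\Big(\frac\kappa2h^2-S+\Phi(\theta)\Big).
\end{equation}
By Property~\ref{p:reg} and \eqref{eq:back},
\[
\Phi(\theta)=\sum_ik_1^i(r^i)\T A^i(r^i-x^i)+\nu r\T A\big((\iota-1)r+x\big)
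+\sum_i\frac{\mu^{\iota-2}}{k_1^im^i}(r^i)\T C^iz_2^i .
\]
Because $0<A^i\le I_n$, completing the square gives
$(r^i)\T A^i(r^i-x^i)\le\|r^i-x^i/2\|^2$. The middle term is at most
$\iota\tilde bh^2\le\kappa h^2/8$. By Theorem~\ref{thm:main}, $h$ is bounded,
so $C^iz_2^i=\Omega^i(q^i,\dot q^i,0,z_2^i)\theta^i=O(\mu^{1-\iota}h)$. The
last sum is therefore $O(\mu^{-1}h^2)$, and it is at most $\kappa h^2/8$ on
some interval $[t_1,t_0+T)$. On that interval, \eqref{eq:margin} and
$k_1^i\ge\kappa$ yield
\[
S-\Phi(\theta)\ge\sum_i\Big(\tfrac34k_1^i\|x^i\|^2
+\big(k_2^i/m^i-k_1^i\big)\|r^i\|^2\Big)-\frac\kappa4h^2\ge\frac\kappa2h^2 .
\]
By \eqref{eq:V0}, $(\mu V_0)'=\mu(\nu V_0+V_0')\le0$ there. Hence $\mu h^2$ is
bounded on $\Tp$.

By \eqref{eq:Y}, the term $\varsigma^i=2(k_1^i)^2\mu(Y^i)\T r^i=O(\mu h^2)$ is
then bounded. With $\phi^i=\mu\hat\theta^i$, equation \eqref{eq:th} gives
\[
\dot{\hat\theta}^i=\varsigma^i-\sigma^i\phi^i,\qquad
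(\phi^i)'=\varsigma^i-(\sigma^i-\nu)\phi^i .
\]
Thus $\|\phi^i\|$ decreases whenever it exceeds
$\sup_{\Tp}\|\varsigma^i\|/(\sigma^i-\tilde b)$. So $\phi^i$ and
$\dot{\hat\theta}^i$ are bounded.

For the last assertion, \DC3 gives $\sigma^i>\tilde b$, and
Lemma~\ref{lem:gain} gives the second inequality in \eqref{eq:margin} when
$\kappa\ge4$. Since $\kappa\ge64c$, this holds for $c\ge1/16$. \qed

\end{document}
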